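# How far can CP formulations of mixed-binary QPs be reduced? Sharp counts of blocks and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Cheng, Dickinson and Lisser showed that the constraints in the completely positive reformulation of a mixed-binary QP with $n$ variables and $m$ equations can be aggregated, that its doubly nonnegative (DNN) relaxation needs only a positive-semidefinite matrix of order $d=n+1-m$, and that a Slater condition excludes duality gaps. We strengthen both the reduction and the duality result, for feasible problems with $m\ge1$ under their standing assumptions.

First, for a fixed instance with $d\ge5$, a sum of $O(\log^{d-3}(1/\varepsilon))$ DNN blocks of the same order $d$ approximates the linearly constrained completely positive cone within $\varepsilon$. This count is optimal among relaxations built from feasible generators and DNN blocks of bounded order. Under the copositive Slater condition, adding one aggregated binary constraint gives the optimal value within $O(\varepsilon)$.

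Second, the DNN relaxation can be described by $h\rho+1$ homogeneous equations so that no objective has a duality gap, with no Slater condition. Here $\rho$ is the dimension of the recession cone and $h$ that of the common kernel of the feasible matrices. If no variable vanishes identically in the relaxation, fewer equations never suffice.

**Keywords** Copositivity · Completely positive · Doubly nonnegative · Aggregation · Duality gap

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 90C46

## 1 Introduction

### 1.1 Motivation and basic ideas

Replacing products of variables by the entries of a matrix turns a quadratic problem into a linear problem over a cone. Burer [9] proved that for mixed-binary QPs nothing is lost if this cone is the completely positive (CP) one. In computations it is usually enlarged to the doubly nonnegative (DNN) cone.

Building on [2,10], Bomze, Cheng, Dickinson and Lisser [7] proved that eight ways of writing the lifted constraints define the same feasible set, for either cone. Their smallest relaxation has one aggregated equation and one positive-semidefinite (psd) matrix of order $d=n+1-m$. They also characterized Slater's condition for the dual problems.

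Two matters remain open after this work. The reduction to order $d$ concerns only the DNN relaxation, and the authors ask whether it extends to approximation hierarchies. Moreover, when Slater's condition fails, they know only that aggregation cannot decrease the duality gap.

In Section 2 we show that order $d$ suffices for every accuracy $\varepsilon$, with a number of blocks polylogarithmic in $1/\varepsilon$ for a fixed instance. We also find the optimal exponent for relaxations of this type. The idea is to cut the feasible cone into pieces that are thin on a logarithmic scale in all but two directions.

In Section 3 we show that, for a class of descriptions including those of [7], the dual value depends only on how the constraint matrices act on recession directions. Provided no variable vanishes identically, this gives a necessary and sufficient condition for the DNN gap to be zero for every objective. It also gives the exact number of equations needed.

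### 1.2 Further notation and terminology

We write $\mathcal S^p$, $\mathcal S^p_+$, $\mathcal N^p$ and $\mathcal{CP}^p$ for the symmetric, psd, symmetric nonnegative and completely positive matrices of order $p$. We put $\mathcal{DNN}^p=\mathcal S^p_+\cap\mathcal N^p$. The order is omitted when it is $n+1$, and indices then run through $[0:n]$.

The dual of $\mathcal{CP}$ is the copositive cone, and $\mathcal{DNN}^*=\mathcal S_++\mathcal N$. Recall that $\mathcal{DNN}^p=\mathcal{CP}^p$ for $p\le4$.

The all-ones vector is $e$, and $|\cdot|$ is the Euclidean norm. Distances between matrices refer to $\|Y\|=\sum_{i,j}|Y_{ij}|$, which is additive on nonnegative matrices. The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $d$.

### 1.3 Setup and new variants

We study

$$\min\{x^\top Qx+2c^\top x:\ x\in Z,\ x_j\in\{0,1\}\text{ for }j\in B\},\tag{P}$$

where $Z=\{x\in\mathbb R^n_+:a_i^\top x=b_i,\ i\in[1:m]\}$ has recession cone $Z_\infty$. As in [7], the $a_i$ are linearly independent, $Z$ contains a strictly positive point, and $x_j\le1$ on $Z$ for $j\in B$. We also assume that (P) is feasible and $m\ge1$.

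Put $\hat a_i=(-b_i,a_i)$ and

$$L=\{\hat a_1,\dots,\hat a_m\}^\perp,\qquad K=L\cap\mathbb R^{n+1}_+,\qquad K_\infty=\{0\}\times Z_\infty,\qquad D=\operatorname{span}K_\infty .$$

Then $d=\dim L$, and we set $\rho=\dim D$. Further let

$$C=\begin{pmatrix}0&c^\top\\c&Q\end{pmatrix},\qquad E=e_0e_0^\top,\qquad A=\sum_i\hat a_i\hat a_i^\top,$$

and let $G$ be the matrix of the form $\sum_{j\in B}x_j(x_0-x_j)$. The subspaces of [7] are

$$\begin{aligned}
&\mathcal L_1=\mathcal L_2=\{Y:Y\hat a_i=0\ \forall i\},\qquad \mathcal L_3=\{Y:e_0^\top Y\hat a_i=\hat a_i^\top Y\hat a_i=0\ \forall i\},\\
&\mathcal L_4=A^\perp,\qquad \mathcal B_1=\{Y:Y_{jj}=Y_{0j}\ \forall j\in B\},\qquad\mathcal B_2=G^\perp .
\end{aligned}$$

By [7, Theorems 1 and 2], for $\mathcal K\in\{\mathcal{CP},\mathcal{DNN}\}$ the cone

$$\mathcal F(\mathcal K)=\mathcal B_k\cap\mathcal L_l\cap\mathcal K$$

does not depend on $k$ or $l$. By [7, Theorems 4 and 5], Slater's condition for the copositive duals is

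$$z^\top Qz>0\quad\text{for all }z\in Z_\infty\setminus\{0\}.\tag{1}$$

A *block relaxation* with $s$ blocks of order $p$ is a cone

$$\mathcal R=\sum_{k=1}^sV_k\,\mathcal{DNN}^p\,V_k^\top,\qquad\text{where }K=\bigcup_{k=1}^sV_k\mathbb R^p_+ .$$

Since $\mathcal L_1\cap\mathcal{CP}=\operatorname{conv}\{zz^\top:z\in K\}$, we have $\mathcal L_1\cap\mathcal{CP}\subseteq\mathcal R\subseteq\mathcal L_1\cap\mathcal{DNN}$. In particular, $\mathcal B_1\cap\mathcal R=\mathcal B_2\cap\mathcal R$. We say that $\mathcal R$ has *accuracy* $\varepsilon$ if

$$\operatorname{dist}(Y,\mathcal L_1\cap\mathcal{CP})\le\varepsilon\|Y\|\quad\text{for all }Y\in\mathcal R .$$

The associated problem, which is at least as tight as the DNN relaxation, is

$$\inf\{\langle C,Y\rangle:\ Y_{00}=1,\ \langle G,Y\rangle=0,\ Y\in\mathcal R\}.\tag{2}$$

As in [7], the normalization $Y_{00}=1$ is not counted as a constraint.

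## 2 Reformulation

Subsection 2.1 merges the constraints. Subsections 2.2 and 2.3 determine how large an accurate block can be, and Subsection 2.4 counts the blocks.

### 2.1 Linear and binary constraints: one equation

For $j\in B$, the form $x_0-x_j$ is nonnegative on $K$. By Farkas' lemma there is $s_j\ge0$ with $s_j-(e_0-e_j)\in L^\perp$. Put

$$H=A+\tfrac12\sum_{j\in B}(e_js_j^\top+s_je_j^\top)\in\mathcal S_++\mathcal N .$$

This is the device of [2], with $s_j$ in place of a new slack variable.

**Lemma 1** *For $\mathcal K\in\{\mathcal{CP},\mathcal{DNN}\}$ we have $H^\perp\cap\mathcal K=\mathcal F(\mathcal K)$. Moreover, $Hz=Az=Gz=0$ for $z\in D$.*

*Proof.* For $Y\in\mathcal K$, both summands of $H$ have nonnegative inner product with $Y$. If $\langle A,Y\rangle=0$, then the range of $Y$ lies in $L$, and the second inner product equals $\langle G,Y\rangle$. This proves the first claim. The second holds because $z\in D$ lies in $L$ and has $z_0=z_j=0$ for $j\in B$. □

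*Remark 1* The linear constraints also reduce Parrilo's hierarchy [17], as asked in [7, Section 4]. Its level $r$ consists of the matrices $Y_{ij}=\Lambda((e^\top z)^rz_iz_j)$, where $\Lambda$ is a linear functional on forms of degree $r+2$ that is nonnegative on every monomial times a square [22].

Such a $Y$ is a combination, with positive coefficients, of the psd matrices $(\Lambda(z^\alpha z_iz_j))_{ij}$, where $z^\alpha$ runs through the monomials of degree $r$. Thus $\langle A,Y\rangle=0$ exactly when all these matrices annihilate every $\hat a_i$. This means that $\Lambda$ depends only on the restriction of a form to $L$. The psd matrices indexed by forms of degree $t$ therefore shrink from order $\binom{n+t}{t}$ to $\binom{n-m+t}{t}$. These orders still grow with the level, which block relaxations avoid.

### 2.2 Thin cones: complete positivity

**Lemma 2** *Let $r\ge1$ and $\eta=1/(18+\sqrt r)$. Suppose that vectors $g_1,g_2,t,y_1,\dots,y_r$ in a Euclidean space satisfy*

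$$\langle g_1,g_2\rangle\ge0,\qquad|\langle g_i,y_k\rangle|\le\eta\langle g_i,t\rangle,\qquad|y_k|\le\eta|t|\qquad\text{for all }i,k.$$

*Then the Gram matrix of $g_1,g_2,t+y_1,\dots,t+y_r$ is completely positive.*

*Proof.* The case $t=0$ is trivial, so let $|t|=1$. Adding a small positive multiple of $t$ to both $g_i$ preserves the hypotheses. By closedness of the CP cone and scaling, we may therefore assume $g_i=t+q_i$ with $q_i\perp t$. Then

$$\langle q_1,q_2\rangle\ge-1,\qquad|\langle q_i,y_k\rangle|\le2\eta .$$

Assume $|q_1|\ge|q_2|$. Enlarging the space if necessary, choose orthonormal vectors $t,f_1,\dots,f_{r+2}$ whose span contains all the given vectors, such that

$$q_1=\mu f_1,\qquad q_2=\alpha f_1+\beta f_2,\qquad\mu\ge|\alpha|,\quad\beta\ge0 .$$

It follows that

$$|\langle f_j,y_k\rangle|\le\eta,\qquad\mu|\langle f_1,y_k\rangle|\le2\eta,\qquad\beta|\langle f_2,y_k\rangle|\le4\eta .\tag{3}$$

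Put $u=\max\{1,\mu,2\alpha\}$, $w=\max\{1,4\beta\}$ and

$$v_1=uf_1,\qquad v_2=-\frac{f_1}{u}+wf_2,\qquad v_3=-\frac{f_1}{u}-\frac{1+u^{-2}}{w}f_2 .$$

Distinct $v_l$ have inner product $-1$. Hence the vectors $t+v_l$ form an orthogonal basis of $\operatorname{span}\{t,f_1,f_2\}$, and $\sum_l|t+v_l|^{-2}=1$.

We claim that $1+\langle q_i,v_l\rangle\ge0$ for all $i,l$. For $i=1$ this follows from $u\ge\mu$. For $i=2$ and $l\in\{2,3\}$, use $\alpha/u\le\frac12$ and $2\beta/w\le\frac12$. For $i=2$ and $l=1$, only $\alpha<0$ needs attention. Then either $u=\mu$ and $\alpha u=\langle q_1,q_2\rangle\ge-1$, or $u=1\ge\mu\ge|\alpha|$.

By (3), also $|\langle y_k,t+v_l\rangle|\le18\eta$. Consequently the $6r$ vectors

$$\omega=\frac{t+v_l\pm\sqrt r\,f_j}{\sqrt{2r}\,|t+v_l|},\qquad l\in[1:3],\ j\in[3:r+2],$$

have nonnegative inner product with every $g_i$ and every $t+y_k$. The sum of the $\omega\omega^\top$ is the identity on $\operatorname{span}\{t,f_1,\dots,f_{r+2}\}$. These inner products therefore form a nonnegative factor of the Gram matrix. □

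### 2.3 Wide cones: an obstruction

Lemma 2 leaves two coordinates unrestricted. The next lemma shows that three are too many.

**Lemma 3** *For $d\ge5$ there is $\gamma>0$ with the following property. Let $S$ be a row-stochastic $d\times d$ matrix with $|\det S|\ge\tau>0$. Suppose that $[1:d]$ splits into four nonempty classes with $S_{ij}<\gamma\tau^4$ whenever $i$ and $j$ lie in different classes. Then some $Y\in\mathcal{DNN}^d$ satisfies $\|Y\|\lesssim1$ and $\operatorname{dist}(SYS^\top,\mathcal{CP}^d)\gtrsim\tau^4$.*

*Proof.* Let $S_0$ be the block-diagonal part of $S$. As $\tau\le1$, for small $\gamma$ we have $|\det S_0|\ge\tau/2$. Relabel so that $4$ and $5$ share a class and $1,2,3$ represent the other classes.

Each row $i\le3$ of $S_0$ has an entry $\sigma_i\ge1/d$. By Laplace expansion, rows $4,5$ contain a $2\times2$ submatrix $M$ with $|\det M|\gtrsim\tau$. So $S_0$ has the submatrix $\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)\oplus M$.

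The row sums $\sigma_4,\sigma_5$ of $M$ are $\gtrsim\tau$. After division by these sums, and a column swap if necessary, the rows of $M$ are $(\alpha,1-\alpha)$ and $(\alpha+\delta,1-\alpha-\delta)$, where $\tau\lesssim\delta\le1$.

For orthonormal $f_0,f_1,f_2$, put

$$g_1=\tfrac\delta2f_0+\delta f_1+f_2,\quad g_2=2f_2,\quad g_3=\tfrac\delta2f_0-\delta f_1+f_2,\quad u_\pm=f_0\pm\tfrac12f_1 .$$

All inner products of these vectors are nonnegative. Let $Y$ be the Gram matrix of $g_1/\sigma_1,g_2/\sigma_2,g_3/\sigma_3,u_+,u_-$, placed on the five chosen columns and padded with zeros.

Take the leading $5\times5$ block of $S_0YS_0^\top$ and divide rows and columns $4,5$ by $\sigma_4,\sigma_5$. The result is the Gram matrix of $g_1,\dots,g_5$, where $g_4,g_5\perp f_2$ and $g_5-g_4=\delta f_1$. Horn's form [14],

$$(x_1-x_2+x_3)^2+(x_5-x_4)^2+2(x_5-x_4)(x_3-x_1)+2x_2(x_4+x_5),$$

is copositive. Its inner product with this Gram matrix is $\delta^2+\delta^2-4\delta^2=-2\delta^2$.

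Undoing the scaling gives a copositive matrix with entries of size $\lesssim\tau^{-2}$. Hence $\operatorname{dist}(S_0YS_0^\top,\mathcal{CP}^d)\gtrsim\tau^4$, with a constant independent of $\gamma$. Since $\|SYS^\top-S_0YS_0^\top\|\lesssim\gamma\tau^4$, a small $\gamma$ completes the proof. □

We measure cones logarithmically. Equip $\mathbb E=\mathbb R^d/\mathbb Re$ with Lebesgue measure and the norm $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The ray through a vector $x>0$ corresponds to $\log x\in\mathbb E$, taken componentwise.

**Lemma 4** *Let $d\ge5$, let $\varepsilon>0$ be sufficiently small in terms of $d$, and put $R=\frac1{19}\log(1/\varepsilon)$. Let $V\in\mathbb R^{d\times d}_+$ be nonsingular, with*

$$\operatorname{dist}(M,\mathcal{CP}^d)\le\varepsilon\|M\|\quad\text{for all }M\in V\mathcal{DNN}^dV^\top .$$

*Then $\{\log(V\lambda):\lambda>0\}\cap\{\operatorname{osc}\le R\}$ has volume $\lesssim R^2$.*

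*Proof.* Scale each column of $V$ to have largest entry $1$. For $\lambda=\exp v$ and $x=V\lambda$, put

$$\Phi(v)=\log x,\qquad S(v)=\operatorname{diag}(x)^{-1}V\operatorname{diag}(\lambda).$$

The row-stochastic matrix $S(v)$ is the derivative of $\Phi$. So $\Phi$ is $1$-Lipschitz on $\mathbb E$, with Jacobian $|\det S(v)|\le1$. The function

$$\log|\det S(v)|=\log|\det V|+\sum_jv_j-\sum_i\log x_i$$

is concave. The volume in question equals $\int_0^1\operatorname{vol}(X_\tau)\,d\tau$, where

$$X_\tau=\{v:\operatorname{osc}\Phi(v)\le R,\ |\det S(v)|\ge\tau\}.$$

For $v\in X_\tau$, some permutation selects entries of $S(v)$ that are all at least $\tau/d!$. Hence $(\tau/d!)\min_ix_i\le\lambda_j\le\max_ix_i$ for all $j$, and

$$\operatorname{osc}v\le R+\log(d!/\tau).$$

In particular, the range $\tau<e^{-R}$ contributes $\lesssim1$ to the integral.

Now let $\tau\ge e^{-R}$ and $\operatorname{vol}(X_\tau)>0$. On the convex body $X=\operatorname{conv}X_\tau$ we have $\operatorname{osc}v\le3R$ and, by concavity, $|\det S(v)|\ge\tau$. Let $v^*$ be its centroid. Then $\operatorname{osc}\Phi(v^*)\le7R$. Put $S=S(v^*)$ and permute the columns so that $S_{ii}\ge\tau/d!$ for all $i$. Join $i$ and $j$ by an edge if $\max\{S_{ij},S_{ji}\}\ge\gamma\tau^4$.

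This graph has at most three components. Otherwise Lemma 3 applies. Both $\mathcal{CP}^d$ and $\mathcal{DNN}^d$ are invariant under positive diagonal scaling, so the hypothesis on $V$ would give

$$e^{-4R}\le\tau^4\lesssim\operatorname{dist}(SYS^\top,\mathcal{CP}^d)\le e^{14R}\varepsilon\|SYS^\top\|\lesssim e^{-5R}.$$

This is false for large $R$.

For $v\in X$, put $w=(v-v^*)/(d-1)$. The classical centroid inclusion $-(X-v^*)\subseteq(d-1)(X-v^*)$ gives $v^*\pm w\in X$. Therefore

$$\prod_i(S\exp w)_i\,(S\exp(-w))_i=\frac{(\det S)^2}{\det S(v^*+w)\,\det S(v^*-w)}\le\tau^{-2}.$$

Each factor on the left is at least $1$ by Cauchy–Schwarz, and the $i$-th is at least $S_{ii}S_{ij}e^{|w_i-w_j|}$. Thus $|w_i-w_j|\lesssim\log(2/\tau)$ along every edge.

As coordinates on $\mathbb E$, use the differences along a spanning forest together with at most two differences between components. The latter are $\lesssim R$ on $X$. Since $\log(2/\tau)\lesssim R$, we obtain

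$$\operatorname{vol}(X)\lesssim R^2\log^{d-3}(2/\tau).$$

Integration over $\tau$ proves the lemma. □

### 2.4 Optimization problems: the optimal number of blocks

For $d\le4$, a triangulation of $K$ gives an exact block relaxation [1]. The main result of this section settles all other dimensions.

**Theorem 1** *Let $d=n+1-m\ge5$.*

*(a) For every $\varepsilon\in(0,\frac12)$ there is a block relaxation of accuracy $\varepsilon$ with $O(\log^{d-3}(1/\varepsilon))$ blocks of order $d$.*

*(b) For every fixed $p$, any block relaxation of accuracy $\varepsilon$ with blocks of order $p$ has $\Omega(\log^{d-3}(1/\varepsilon))$ blocks as $\varepsilon\to0$.*

*The constants depend only on $K$, and in (b) also on $p$.*

*Proof.* (a) Write $K$ as a finite union of cones $V_0\mathbb R^d_+$, where the columns of $V_0$ have sum $1$. The map $M\mapsto V_0MV_0^\top$ does not increase the norm and preserves it on nonnegative matrices. It therefore suffices to treat the orthant $\mathbb R^d_+$.

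Put $r=d-2$ and use coordinates $(\xi,z)\in\mathbb R^2_+\times\mathbb R^r_+$. Let $\sigma=\varepsilon/(3r)$ and $z'=z+\sigma(e^\top z)e$. Let $\theta=1+\eta$, with $\eta$ from Lemma 2. For $\kappa\in\mathbb Z^r$ with $\kappa_1=0$, consider the cell

$$\{z\ge0:\ \theta^{\kappa_k}z'_1\le z'_k\le\theta^{\kappa_k+1}z'_1\text{ for all }k\}.$$

For nonzero $z\ge0$, the ratios $z'_k/z'_1$ lie in $[\sigma/2,2/\sigma]$. Hence $\lesssim\log^{r-1}(1/\varepsilon)$ cells cover $\mathbb R^r_+$. Each cell is defined by at most $3r$ inequalities, so by Carathéodory's theorem it is a union of $\lesssim1$ cones with $r$ generators. Multiplying by $\mathbb R^2_+$, we cover $\mathbb R^d_+$ by $\lesssim\log^{d-3}(1/\varepsilon)$ cones $V\mathbb R^d_+$.

Let $M\in V\mathcal{DNN}^dV^\top$. It defines a semi-inner product on linear forms, under which any two forms nonnegative on $V\mathbb R^d_+$ have nonnegative product. Take

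$$g_i=\xi_i,\qquad t=z'_1,\qquad y_k=\theta^{-\kappa_k}z'_k-z'_1 .$$

The forms $g_i$ and $\eta t\pm y_k$ are nonnegative on this cone. Their pairwise products give the hypotheses of Lemma 2.

Hence $TMT^\top\in\mathcal{CP}^d$, where $T(\xi,z)=(\xi,z')$. Finally,

$$\|TMT^\top-M\|\le\big((1+r\sigma)^2-1\big)\|M\|\le\varepsilon\|M\|.$$

Summing over the blocks proves (a).

(b) Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_d=K$. For each $k$, choose a coordinate that vanishes on $F_{k-1}$ but is positive at some $u_k\in F_k$. Let $\pi$ be the projection onto these $d$ coordinates.

The matrix $(\pi u_1,\dots,\pi u_d)$ is upper triangular with positive diagonal, and so is its inverse. Thus $\pi$ is bijective on $L$, and for some $\delta>0$,

$$\pi K\supseteq\{x>0:x_{k+1}\le\delta x_k\text{ for all }k<d\}.$$

For large $R$, the logarithmic image of this set meets $\{\operatorname{osc}\le R\}$ in volume $\Omega(R^{d-1})$.

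Suppose there are $s$ blocks. Up to a null set, $K$ is covered by at most $2^ps$ cones, each generated by $d$ independent columns of some $V_k$. Principal submatrices of CP matrices are CP, and $Y\mapsto\pi Y\pi^\top$ is injective on $\mathcal L_1$. So the projected generators satisfy the hypothesis of Lemma 4, with $\varepsilon$ multiplied by a constant depending on $K$. Each cone therefore covers volume $O(R^2)$, where $R=\Theta(\log(1/\varepsilon))$. It follows that $s=\Omega(R^{d-3})$. □

**Corollary 1** *Suppose (1) holds, as it does whenever $Z$ is bounded. If $\mathcal R$ has accuracy $\varepsilon$, then*

$$\operatorname{opt}(\mathrm P)-O(\varepsilon)\le\operatorname{opt}(2)\le\operatorname{opt}(\mathrm P)\qquad\text{as }\varepsilon\to0,$$

*with a constant depending only on the data of (P).*

*Proof.* The upper bound is clear. By (1) and compactness, there are $\mu,\delta>0$ such that the form of $M_1=C+\mu E-\delta ee^\top$ is nonnegative on $K$. Hence the objective $f$ of (P) is coercive on $Z$. So $v=\operatorname{opt}(\mathrm P)$ is finite, and $Z'=\{x\in Z:f(x)\le v\}$ is compact.

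We use the classical exact penalty $g(x)=\sum_{j\in B}x_j(1-x_j)$; cf. [19]. For $x\in Z'$, a nearest $\sigma\in\{0,1\}^B$ satisfies $\sum_{j\in B}|x_j-\sigma_j|\le2g(x)$. If $\sigma$ extends to a feasible point, Hoffman's bound [15] gives $\operatorname{dist}(x,\operatorname{feas}(\mathrm P))=O(g(x))$. Otherwise the sum is bounded away from zero on $Z'$, and the same estimate holds.

As $f$ is Lipschitz on bounded sets, $f+\lambda g\ge v$ on $Z$ for some $\lambda\ge0$. By homogenization, the form of $M_2=C-vE+\lambda G$ is nonnegative on $K$.

For $Y$ feasible in (2), accuracy gives $\langle M_i,Y\rangle\ge-O(\varepsilon)\|Y\|$. That is,

$$\langle C,Y\rangle+\mu\ge(\delta-O(\varepsilon))\|Y\|,\qquad\langle C,Y\rangle-v\ge-O(\varepsilon)\|Y\| .$$

If $\langle C,Y\rangle\le v$, the first inequality bounds $\|Y\|$ for small $\varepsilon$, and the second gives the claim. □

### 2.5 Comparison to previous results

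Problem (2) keeps the psd order and the single equation of the smallest relaxation in [7], while allowing any accuracy. Subdivisions were used for copositive optimization in [8], and together with semidefinite conditions in [1,21]. An exact semidefinite description of $\mathcal{CP}^d$ does not exist for $d\ge5$ [6].

For sums of squares, the error bound $O(r^{-2})$ at level $r$ on the sphere [13] was recently improved to $O(r^{-4})$, on the simplex as well [5]. The psd orders needed for these guarantees grow as a power of $1/\varepsilon$. In Theorem 1 the order is fixed and the total size is polylogarithmic in $1/\varepsilon$. We know of no earlier bound of this kind for the CP cone. The closest analogue is the approximation of the second-order cone by Ben-Tal and Nemirovski [4].

Logarithmic coverings of polytopes are familiar from [3], and the graph in Lemma 4 is suggested by tropical rank [12]. Our constants grow at least exponentially with $d$, so Theorem 1 is a statement about accuracy for a fixed instance. Part (b) does not cover arbitrary semidefinite lifts.

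## 3 Duality

We return to $\mathcal K\in\{\mathcal{CP},\mathcal{DNN}\}$ and $\mathcal F=\mathcal F(\mathcal K)$. From now on we assume neither (1) nor any other Slater condition.

### 3.1 Formulations and recession directions

A *formulation* is a subspace $\mathcal W\subseteq\mathcal S$ with $\mathcal W^\perp\cap\mathcal K=\mathcal F$. Its dimension is its number of independent equations. The primal and dual values are

$$\operatorname{val}(C)=\inf\{\langle C,Y\rangle:Y\in\mathcal F,\ Y_{00}=1\},\qquad \operatorname{dual}_{\mathcal W}(C)=\sup\{y:C-yE\in\mathcal W+\mathcal K^*\}.$$

We allow every $C\in\mathcal S$, since $C_{00}$ only shifts both values.

Call $\mathcal W$ *regular* if $\{W\in\mathcal W:WD=0\}$ is itself a formulation. By Lemma 1, every subspace of $\mathcal F^\perp$ containing $H$, or both $A$ and $G$, is a regular formulation. This includes all eight formulations $\mathcal B_k^\perp+\mathcal L_l^\perp$ of [7].

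Let

$$U=\{u:Yu=0\text{ for all }Y\in\mathcal F\},\qquad h=\dim U .$$

Then $U\supseteq L^\perp$, so $h\ge m$. Equality holds whenever the feasible set of (P) affinely spans $Z$, for instance when $B=\emptyset$.

Let $\Pi$ be the orthogonal projector onto $D^\perp$. For a subspace $\Delta\subseteq D$, write $\mathcal W|_\Delta$ for the space of linear maps $z\mapsto Wz$ on $\Delta$, with $W\in\mathcal W$.

**Lemma 5** *(a) $U\perp D$, and $\mathcal F^\perp|_\Delta=\operatorname{Hom}(\Delta,U)$ for every subspace $\Delta\subseteq D$.*

*(b) There is $\kappa$ with $\langle\Pi,Y\rangle\le\kappa Y_{00}$ for all $Y\in\mathcal F$.*

*(c) The cone $\Pi\mathcal K\Pi$ is closed.*

*Proof.* (a) For $z\in K_\infty$ we have $zz^\top\in\mathcal F$, so $U\perp D$. For $t\ge0$, the matrix $T=I+tze_j^\top$ is nonnegative and satisfies $T^\top HT=H$. Hence $TYT^\top\in\mathcal F$ for all $Y\in\mathcal F$.

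For $W\in\mathcal F^\perp$, differentiating $\langle W,TYT^\top\rangle=0$ at $t=0$ gives $e_j^\top YWz=0$. As $j$ and $Y$ are arbitrary, $Wz\in U$. Conversely, for $u\in U$ and any $v$, the matrix $uv^\top+vu^\top\in\mathcal F^\perp$ acts on $D$ as $z\mapsto(v^\top z)u$.

(b) The polyhedron $Z$ is the sum of a polytope and $Z_\infty$. So for $u\in D^\perp$ there is $\alpha$ such that both forms $\alpha e_0\pm u$ are nonnegative on $K$. They agree on $L$ with nonnegative vectors, and therefore

$$0\le(\alpha e_0+u)^\top Y(\alpha e_0-u)=\alpha^2Y_{00}-u^\top Yu .$$

Now sum over an orthonormal basis of $D^\perp$.

(c) The cone $\Pi\,\mathcal{CP}\,\Pi$ is generated by the $zz^\top$ with $z$ a unit vector in the polyhedral cone $\Pi\mathbb R^{n+1}_+$. These matrices form a compact set and have trace one, so the cone is closed.

For $\mathcal{DNN}$, take $z\in K_\infty$ of maximal support and let $I_0=\{i:z_i=0\}$. We claim that

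$$\Pi\,\mathcal{DNN}\,\Pi=\{\bar Y\succeq0:\ \bar Y=\Pi\bar Y\Pi,\ \bar Y_{ij}\ge0\text{ for }i,j\in I_0\},$$

which is closed. The inclusion "$\subseteq$" holds because $\Pi e_i=e_i$ for $i\in I_0$.

Conversely, let $\bar Y$ be the Gram matrix of $g_0,\dots,g_n$. Put $\omega=f+\sum_{i\in I_0}g_i$, where $f$ is a unit vector orthogonal to all $g_j$. Then $\langle g_i,\omega\rangle\ge|g_i|^2$ for $i\in I_0$, and $\omega\ne0$. So the Gram matrix $Y$ of the vectors $g_j+tz_j\omega$ is nonnegative for large $t$. It satisfies $\Pi Y\Pi=\bar Y$. □

**Lemma 6** *Let $\mathcal W$ be regular, and let $S\in\mathcal F^*$ satisfy $SD=0$. Then $S+\gamma E\in\mathcal W+\mathcal K^*$ for every $\gamma>0$.*

*Proof.* Work in $\mathcal S_0=\{M\in\mathcal S:MD=0\}$, which contains $S$ and $E$. By Lemma 5(c), the cones $\Pi\mathcal K\Pi$ and $\mathcal K^*\cap\mathcal S_0$ are dual to each other in this space.

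If the claim fails, separate $S+\gamma E$ from $(\mathcal W\cap\mathcal S_0)+(\mathcal K^*\cap\mathcal S_0)$. This gives $Y\in\mathcal K$ with

$$\Pi Y\Pi\ne0,\qquad Y\perp\mathcal W\cap\mathcal S_0,\qquad\langle S+\gamma E,Y\rangle\le0 .$$

By regularity, $Y\in\mathcal F$. Thus $\langle S,Y\rangle\ge0$ and $Y_{00}=0$. Lemma 5(b) now gives $\Pi Y\Pi=0$, a contradiction. □

**Lemma 7** *Let $\mathcal W$ and $\mathcal W'$ be formulations, with $\mathcal W'$ regular, and let $\Delta\subseteq D$ be a subspace with $\mathcal W|_\Delta\subseteq\mathcal W'|_\Delta$. Suppose that*

$$C-\bar yE\in\mathcal W+P+\mathcal K^*$$

*for some $\bar y$ and some psd $P$ with $\ker P\cap D\subseteq\Delta$. Then $\operatorname{dual}_{\mathcal W'}(C)\ge\operatorname{dual}_{\mathcal W}(C)$.*

*Proof.* Take convex combinations of nearly optimal dual solutions with the given one. After rescaling $P$, we obtain

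$$C-yE=W+P+M,\qquad W\in\mathcal W,\ M\in\mathcal K^*,$$

with $y$ arbitrarily close to $\operatorname{dual}_{\mathcal W}(C)$. Choose $W'\in\mathcal W'$ agreeing with $W$ on $\Delta$.

Let the $v_k$ form an orthonormal basis of $D\cap\Delta^\perp$, and put $u_k=(W-W')v_k$. By Lemma 5(a), $u_k\in U$, and

$$S=W-W'-\sum_k(u_kv_k^\top+v_ku_k^\top)$$

lies in $\mathcal F^\perp$ and satisfies $SD=0$.

The $v_k$ are orthogonal to $\ker(P+\Pi)=\ker P\cap D$. So we may enlarge $\kappa$ in Lemma 5(b) until $\sum_kv_kv_k^\top\preceq\kappa(P+\Pi)$. For $0<\gamma\le1/\kappa$, the inequality $uv^\top+vu^\top\succeq-\gamma^{-1}uu^\top-\gamma vv^\top$ gives

$$W-W'+P+\gamma\kappa^2E\ \succeq\ S-\gamma^{-1}\sum_ku_ku_k^\top+\gamma\kappa(\kappa E-\Pi).$$

The right-hand side annihilates $D$ and lies in $\mathcal F^*$. By Lemma 6 and $\mathcal S_+\subseteq\mathcal K^*$,

$$C-\big(y-\gamma(\kappa^2+1)\big)E\in\mathcal W'+\mathcal K^* .$$

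Letting $\gamma\to0$ completes the proof. □

### 3.2 The duals of mixed-binary QPs

For the converse statements we need the normalization

$$Ye_0>0\quad\text{for some }Y\in\mathcal F .\tag{4}$$

It says that no variable vanishes identically. It is automatic for $B=\emptyset$, and in general it can be arranged by deleting such variables.

**Theorem 2** *Let $\mathcal K\in\{\mathcal{CP},\mathcal{DNN}\}$, and let $\mathcal W,\mathcal W'$ be formulations.*

*(a) If $\mathcal W'$ is regular and $\mathcal W|_D\subseteq\mathcal W'|_D$, then $\operatorname{dual}_{\mathcal W}(C)\le\operatorname{dual}_{\mathcal W'}(C)$ for all $C$.*

*(b) Under (4), this inequality for all $C$ implies $\mathcal W|_D\subseteq\mathcal W'|_D$.*

*(c) Under (4), $\dim\mathcal W\ge\dim(\mathcal W|_D)+1$.*

*Proof.* If the $\mathcal W$-dual is infeasible, (a) is trivial. Otherwise apply Lemma 7 with $\Delta=D$ and $P=0$.

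For the rest we first show that, under (4),

$$M\in\mathcal K^*\cap(\mathcal F^\perp+\mathbb RE)\quad\Longrightarrow\quad MD=0 .\tag{5}$$

For $z\in K_\infty$ we have $z^\top Mz=0$. Since $M$ is copositive, this forces $Mz\ge0$. By Lemma 5(a), $Mz$ lies in $U$, so it is orthogonal to the positive vector in (4). Hence $Mz=0$.

(b) For $W\in\mathcal W$ we have $\operatorname{dual}_{\mathcal W}(W)\ge0$. So $W-yE=W'+M$ for some $y$, $W'\in\mathcal W'$ and $M\in\mathcal K^*$. By (5), $W$ and $W'$ agree on $D$.

(c) As $m\ge1$, all matrices in $\mathcal F$ are singular, so $\mathcal W^\perp$ misses the interior of $\mathcal K$. Separation gives a nonzero $M\in\mathcal W\cap\mathcal K^*$. By (5), $M$ lies in the kernel of the restriction to $D$. □

Under (4), the space $\mathcal W|_D$ is thus a complete invariant of the dual values of regular formulations, for both cones. For the DNN cone it also decides whether a gap can occur.

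**Theorem 3** *Let $\mathcal K=\mathcal{DNN}$.*

*(a) Every regular formulation with $\mathcal W|_D=\operatorname{Hom}(D,U)$ has $\operatorname{dual}_{\mathcal W}(C)=\operatorname{val}(C)$ for all $C$. There is one with $h\rho+1$ equations.**(b) Under (4), every formulation with zero gap for all $C$ satisfies $\mathcal W|_D=\operatorname{Hom}(D,U)$ and has at least $h\rho+1$ equations.*

*(c) Suppose $C-yE\in\mathcal F^\perp+P+\mathcal N$ for some $y$ and some psd $P$, and put $\Delta=\ker P\cap D$. Then every regular formulation with $\mathcal W|_\Delta=\operatorname{Hom}(\Delta,U)$ has zero gap for this $C$. There is one with $h\dim\Delta+1$ equations.*

*Proof.* We first recall why the largest formulation, $\mathcal F^\perp$, has no gap. Let $\mathcal P=\{Y\succeq0:YU=0\}$. Then $\mathcal F=\mathcal P\cap(\mathcal N\cap H^\perp)$, and the second cone is polyhedral. A relative interior point of $\mathcal F$ has kernel $U$, so it lies in the relative interior of $\mathcal P$.

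Under these conditions the dual of the intersection is the sum of the duals [20, Theorem 20.1]. Hence

$$\mathcal F^*=\mathcal P^*+\mathcal N+\mathbb RH\subseteq\mathcal F^\perp+\mathcal S_++\mathcal N .$$

Since the primal is feasible, [7, Lemma 3] gives $\operatorname{val}(C)=\sup\{y:C-yE\in\mathcal F^*\}$. Together with weak duality, this shows $\operatorname{dual}_{\mathcal F^\perp}=\operatorname{val}$.

Now compare $\mathcal W$ with $\mathcal F^\perp$, using Lemma 5(a). Theorem 2(a) gives the zero gap in (a), Theorem 2(b,c) gives (b), and Lemma 7 gives the zero gap in (c).

For the counts, let $u_1,\dots,u_h$ be a basis of $U$. Choose a set $J$ of $\dim\Delta$ coordinates onto which $\Delta$ projects bijectively. The equations

$$\langle H,Y\rangle=0,\qquad(Yu_i)_j=0\quad(i\in[1:h],\ j\in J)\tag{6}$$

form a regular formulation whose restriction to $\Delta$ is $\operatorname{Hom}(\Delta,U)$. For (a), take $\Delta=D$. □

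*Remark 2* If Slater's condition holds for a DNN dual, then $P$ in (c) can be taken positive definite. The DNN strong duality results of [7, Theorems 4 and 5] are therefore the case $\Delta=\{0\}$.

If $Q\succeq0$ and the objective is bounded below on $Z$, it has a minimizer $x^*$ on $Z$. The KKT conditions there give the hypothesis of (c), with $P$ the matrix of $(x-x_0x^*)^\top Q(x-x_0x^*)$. In this case $\Delta=\{(0,z)\in D:Qz=0\}$.

**Corollary 2** *(a) For either cone, the four duals of [7] with $l\in\{3,4\}$ have the same value as the dual of the single equation $\langle H,Y\rangle=0$. The four with $l\in\{1,2\}$ have the same value as the dual of the $m\rho+1$ equations obtained from (6) with $\Delta=D$ and the $\hat a_i$ in place of the $u_i$.*

*(b) Let $\mathcal K=\mathcal{DNN}$ and assume (4). The duals with $l\in\{3,4\}$ have zero gap for every objective if and only if $Z$ is bounded. Those with $l\in\{1,2\}$ do so if and only if $Z$ is bounded or $h=m$.*

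*Proof.* The spaces $\mathcal B_1^\perp$, $\mathcal B_2^\perp$, $\mathcal L_3^\perp$ and $\mathcal L_4^\perp$ annihilate $D$, whereas $\mathcal L_1^\perp|_D=\operatorname{Hom}(D,L^\perp)$. Apply Theorems 2 and 3. □

Earlier results give zero gap under interiority or closedness conditions [7,16] and, for the copositive dual, also under convexity of the objective [11]. Pataki [18] characterizes the semidefinite systems that have both zero gap and dual attainment for every objective with finite value. Theorem 3 concerns zero gap alone. Note that computing $U$ requires facial reduction in general, whereas the equations in Corollary 2(a) need only linear programming.

The gaps closed by Theorem 3 can be finite and positive, even for a linear objective.

*Example 1* Consider

$$\min\{x_3+x_4:\ x_1+x_2=1,\ x_3-x_4=x_1-x_2,\ x\ge0,\ x_1\in\{0,1\}\}=1 .$$

In the DNN relaxation, $Y_{12}=0$, $Y_{03}\ge Y_{13}\ge Y_{01}$ and $Y_{04}\ge Y_{24}\ge Y_{02}$. Its value is therefore $1$.

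For $l\in\{3,4\}$, let $C-yE=W+P+N$ be dual feasible, with $P\succeq0$ and $N\ge0$. For $z=e_3+e_4$ we get $z^\top(P+N)z=0$. Hence $Pz=0$ and $Nz=Cz=e_0$, so $N_{ij}=0$ for $i\ge1$ and $j\in\{3,4\}$.

Let $Y$ be the average of $vv^\top$ over $v=(1,1,0,\frac12,-\frac12)$ and $v=(1,0,1,-\frac12,\frac12)$. Then $Y$ is psd, orthogonal to $C$ and $W$, and nonnegative wherever $N$ is nonzero. Thus $y\le0$. Since $C\in\mathcal N$, the dual value is exactly $0$.

Here $h=2$ and $\rho=1$, so three equations close the gap. The copositive dual has no gap in this example, by [11].

*Example 2* Add nonnegative variables with $x_5+x_6=\frac12$ and $x_5\in\{0,1\}$, and minimize $2x_6(x_3+x_4)$. Row $5$ of every feasible DNN matrix vanishes, so the primal value is again $1$.

Let $Y'$ be the average of the two lifted optimal points, and put

$$w=e_5-e_6\in L,\qquad Y=Y'+\tfrac14(zw^\top+wz^\top).$$

Then $Y\in\mathcal B_1\cap\mathcal L_1\cap\mathcal N$, $Y_{00}=1$ and $\langle C,Y\rangle=0$. Every dual feasible point has $Pz=0$, so $\langle P,Y\rangle\ge0$ and $y\le0$. As before, the dual value is $0$. Thus even the formulation $l=1$ recommended in [7] can have a finite positive gap.

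## 4 Conclusion and outlook

For a fixed instance with $d\ge5$, the reduced psd order $d$ suffices for accuracy $\varepsilon$, and the optimal number of blocks in a block relaxation is $\Theta(\log^{d-3}(1/\varepsilon))$. For the DNN relaxation, $h\rho+1$ equations exclude duality gaps for all objectives, and under (4) this number is optimal. Two questions remain:

1. Can general semidefinite lifts improve on the exponent $d-3$?
2. For which constraint systems does the best copositive dual, described by Theorem 2, have zero gap for every objective?

## References

1. K.M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.* 124: 33–43 (2010).
2. N. Arima, S. Kim and M. Kojima, Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. *Pacific J. Optim.* 10: 437–451 (2014).
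3. I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35: 274–291 (1988).
4. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26: 193–205 (2001).
5. A.T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026).
6. M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022).
7. I.M. Bomze, J. Cheng, P.J.C. Dickinson and A. Lisser, A fresh CP look at mixed-binary QPs: new formulations and relaxations. *Math. Program.* 166: 159–184 (2017). Numbering follows the preprint.
8. S. Bundfuss and M. Dür, An adaptive linear approximation algorithm for copositive programs. *SIAM J. Optim.* 20: 30–53 (2009).
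9. S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* 120: 479–495 (2009).
10. S. Burer, Optimizing a polyhedral-semidefinite relaxation of completely positive programs. *Math. Program. Comput.* 2: 1–19 (2010).
11. D. Cifuentes, S.S. Dey and J. Xu, Sensitivity analysis for mixed binary quadratic programming. arXiv:2312.06714 (2023).
12. M. Develin, F. Santos and B. Sturmfels, On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, MSRI Publ. 52 (2005), pp. 213–242.
13. K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190: 331–360 (2021).
14. M. Hall and M. Newman, Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59: 329–339 (1963).
15. A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49: 263–265 (1952).
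16. S. Kim and M. Kojima, Strong duality of a conic optimization problem with a single hyperplane and two cone constraints. arXiv:2111.03251 (2021).
17. P.A. Parrilo, *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization.* PhD thesis, Caltech (2000).
18. G. Pataki, Bad semidefinite programs: they all look the same. *SIAM J. Optim.* 27: 146–172 (2017).
19. M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints. *Oper. Res.* 17: 680–684 (1969).
20. R.T. Rockafellar, *Convex Analysis.* Princeton University Press (1970).
21. J. Sponsel, S. Bundfuss and M. Dür, An improved algorithm to test copositivity. *J. Global Optim.* 52: 537–551 (2012).
22. L.F. Zuluaga, J. Vera and J. Peña, LMI approximations for cones of positive semidefinite forms. *SIAM J. Optim.* 16: 1076–1091 (2006).
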